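# A Sharp Accuracy Threshold for Optimization with ε-Strictly Efficient Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** A cone-convex Lipschitz map is to be minimized over the unit ball of $\ell_2$. An oracle returns its value and one $\varepsilon$-strictly efficient subgradient, where $\varepsilon=\alpha e$ and $e$ is fixed. We count the calls needed until some queried point is a $\kappa\varepsilon$-strictly efficient solution. If $\mathbb R^m$ is ordered by a pointed polyhedral cone with $e$ in its interior, there is a sharp threshold at $\kappa=m$. For fixed $\kappa<m$, even randomized methods need $\exp(c\alpha^{-2})$ calls as $\alpha\to0$. For fixed $\kappa>m$, a deterministic method needs only polynomially many in $1/\alpha$. More generally, the threshold is $d\le m$ when the range of each subgradient, together with $e$, spans at most $d$ dimensions. The lower bound holds for every closed cone with a base. In an infinite-dimensional objective space it holds for every constant $\kappa$.

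**Key words** $\varepsilon$-strict efficiency; subdifferential; scalarization; oracle complexity; lower bound

**2020 MR Subject Classification** 90C29; 90C60; 49J52

## 1 Introduction

Several approximate subdifferentials of vector maps are defined through efficiency. Taa [3] studied the $\varepsilon$-weak subdifferential. Gutiérrez, Huerga, Jiménez and Novo [4] proved sum rules for a proper $\varepsilon$-subdifferential. Starting from the $\varepsilon$-strict efficiency of Li and Xu [2], Yu [1] introduced the $\varepsilon$-strictly efficient subdifferential and gave an existence theorem, a scalarization and an optimality condition. The motivation in [1] is that algorithms deliver approximate solutions. This raises the question of how accurate a solution these subgradients can deliver.

For a scalar function almost nothing is lost. With $\alpha$-subgradients, the projected subgradient method reaches accuracy $\kappa\alpha$ in $O(\alpha^{-2})$ steps for every fixed $\kappa>1$; see Kiwiel [5] for such methods. The vector subgradient method of Bello Cruz [6] uses strong subgradients, which are valid for all scalarizations at once. The scalar theory of lower bounds is due to Nemirovski and Yudin [7]. Sampaio [8] transferred scalar lower bounds to smooth multiobjective problems in which all gradients are available.

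A strictly efficient subgradient is different. By [1, Theorem 3.2] it is valid for *some* scalarization, but it does not say which. We know of no earlier published complexity bound for this kind of information.

We determine what this uncertainty costs. With $m$ objectives and a polyhedral order, polynomially many $\varepsilon$-strictly efficient subgradients lead to a $\kappa\varepsilon$-strictly efficient solution if $\kappa>m$. Exponentially many are needed if $\kappa<m$, even when all objectives are equal. If the scalarizing functional is supplied too, every $\kappa>1$ is reached with polynomially many calls. Thus the functional in [1, Theorem 3.2] is worth exactly a factor $m$ in accuracy.

We count oracle calls only, and we do not decide the case $\kappa=m$. For nonpolyhedral cones the upper bound needs a uniformity assumption on the oracle.

Section 2 fixes the model and collects known facts. Section 3 constructs the hard examples. Section 4 gives the method that works above the threshold.

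## 2 Preliminaries

Let $X=\ell_2$, with norm $|\cdot|$ and closed unit ball $Q$. Let $Y$ be a Hausdorff locally convex space, and let $C\subset Y$ be a convex cone with a base $B$. This means that $B$ is convex, $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. Fix $e\in C\setminus\{0\}$, write $C^*$ for the positive dual cone, and put
$$B^{st}=\{y^*\in Y^*:\inf_B y^*>0\},\qquad \Lambda=\{y^*\in C^*:y^*(e)=1\}.$$
We call $F:X\to Y$ *admissible* if it is $C$-convex and $y^*\circ F$ is $1$-Lipschitz for every $y^*\in\Lambda$. We write $t^\pm=\max\{\pm t,0\}$.

**Definition 2.1** [1,2] Let $\varepsilon\in C$. A point $\bar y\in M\subset Y$ is *$\varepsilon$-strictly efficient* in $M$ if, for some neighborhood $U$ of $0$,
$$\operatorname{cl}\operatorname{cone}(M+\varepsilon-\bar y)\cap(U-B)=\emptyset.\tag{1}$$
An operator $T\in L(X,Y)$ is an *$\varepsilon$-strictly efficient subgradient* of $F$ at $\bar x$ if $F(\bar x)-T\bar x$ is $\varepsilon$-strictly efficient in $(F-T)(X)$. A point $\bar x\in Q$ is an *$\varepsilon$-strictly efficient solution* if $F(\bar x)$ is $\varepsilon$-strictly efficient in $F(Q)$.

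The next lemma is the scalarization of [1, Theorem 3.2] in the form we need.

**Lemma 2.1** Let $M+C$ be convex and $\alpha\ge0$. Then $\bar y\in M$ is $\alpha e$-strictly efficient in $M$ if and only if some $y^*\in\Lambda\cap B^{st}$ satisfies $y^*(y-\bar y)\ge-\alpha$ for all $y\in M$.

**Proof** Given $y^*$, take $U=\{y:y^*(y)<\inf_By^*\}$. Conversely, let (1) hold with $U$ open and convex. The open convex cone $D=\bigcup_{s>0}s(B-U)$ satisfies $D+C\subset D$. Hence $M+C+\alpha e-\bar y$ misses $-D$. Separation gives $y^*\ne0$ that is nonnegative on this set and on $D$. In particular,
$$\inf_By^*\ge\sup_Uy^*>0.\tag{2}$$
Divide by $y^*(e)$. □

Thus, for admissible $F$, an operator $T$ is an $\alpha e$-strictly efficient subgradient at $\bar x$ exactly when some $y^*\in\Lambda\cap B^{st}$ satisfies
$$y^*(F(x))\ge y^*(F(\bar x))+\langle T^*y^*,x-\bar x\rangle-\alpha\qquad(x\in X).\tag{3}$$
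We call $y^*$ a *certificate* of $T$. The Lipschitz condition and (3) give $|T^*y^*|\le1$.

**Definition 2.2** An *$\alpha$-oracle* for $F$ assigns to each $x\in X$ the value $F(x)$ and one $\alpha e$-strictly efficient subgradient $T$ at $x$. It has *width at most $d$* if always $\dim(\mathbb Re+T(X))\le d$. A *method* chooses each query measurably from the earlier answers and, if it is randomized, from a random seed. It *reaches accuracy $\delta$* when one of its queries is a $\delta e$-strictly efficient solution.

Every oracle has width at most $\dim Y$. Operators of the form $\langle g,\cdot\rangle e$ give width one.

**Remark 2.1** A deterministic method cannot also be required to identify the successful query. Take $C=\mathbb R^2_+$, $e=(1,1)$, and a unit vector $v$ with $v_1=v_2=0$. Let
$$F(x)=\tfrac13\big(x_1+c_1\langle v,x\rangle,\ x_2-c_2\langle v,x\rangle\big),\qquad(c_1,c_2)\in\{(1,2),(2,1)\}.$$
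For both maps, $Tx=(x_1,x_2)/3$ is an exact subgradient everywhere. The method cannot distinguish them if $v$ is orthogonal to its queries and its output. By Lemma 2.1, a $\delta e$-strictly efficient solution orthogonal to $v$ has $(x_1,x_2)\to-(c_2,c_1)/\sqrt5$ as $\delta\to0$. So for small $\delta$ no such output serves both maps.

We shall use three known results.

**Lemma 2.2** [7,11] A convex $2$-Lipschitz function on the unit ball of $\mathbb R^n$ can be minimized deterministically to within $\gamma\in(0,1)$ from a number of its values that is polynomial in $n$ and $\log(1/\gamma)$.

**Lemma 2.3** [12] Let $D_1,\dots,D_k$ be closed subsets of the standard simplex $\Delta\subset\mathbb R^k$. If every $\beta\in\Delta$ lies in some $D_j$ with $\beta_j>0$, then $\bigcap_jD_j\ne\emptyset$.

**Lemma 2.4** (Minkowski and Radon; see [13]) If a compact convex set $S$ has dimension at most $n$ and centroid $c$, then $c-S\subset n(S-c)$.

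## 3 Lower bound for ε-strictly efficient subgradients

**Theorem 3.1** Suppose that $B^{st}$ contains $d$ linearly independent functionals, and let $0<\kappa<d$. There are $c,\alpha_0>0$, depending only on $d$ and $\kappa$, with the following property. For every $0<\alpha\le\alpha_0$ and every randomized method, there are a convex $1$-Lipschitz function $f$ and an $\alpha$-oracle of width at most $d$ for $F=f(\cdot)e$ such that, with probability at least $1/2$, the method does not reach accuracy $\kappa\alpha$ within $\exp(c\alpha^{-2})$ calls.

The hypothesis holds whenever $C$ is closed and $\dim Y\ge d$. Indeed, $C^*$ then separates points, $B^{st}\ne\emptyset$, and $B^{st}+C^*\subset B^{st}$.

The idea is that one operator can carry $d$ candidate scalar subgradients, of which only one has to be correct. We construct lists of candidates that are correct for almost every member of an exponentially large family of functions.

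Since $\kappa<d$, we can fix $\theta\in(0,1/4]$ such that $J=1/\theta$ is an integer and
$$(\kappa+\theta)\big[(1/d+\theta)(1+3\theta)+8\theta\big]\le1-2\theta.\tag{4}$$
Put
$$A=(\kappa+\theta)\alpha,\qquad N=\lfloor\theta^5/(64A^2)\rfloor.$$
Throughout this section $\alpha$ is sufficiently small in terms of $d$ and $\kappa$. In particular, $N\ge2J$.

Write the first coordinates of $x\in X$ as $(x_0,\xi,z)\in\mathbb R\times\mathbb R^{N\times d}\times\mathbb R^n$, where $n$ will be chosen later. Put $u=x_0/(1-\theta)$. Define the linear functionals
$$p_{l,i}(x)=-A\Big[\Big(\frac1d+\theta\Big)u+\frac{\sqrt N}{\theta}\xi_{l,i}\Big],\qquad q_w(x)=A\Big[\frac{\langle w,\xi\rangle}{\theta^2}-2u\Big]\quad(|w|\le1).$$
Let $\mathcal L$ be the compact set of all functionals
$$\ell=\sum_{l\in I}p_{l,i(l)}+q,\tag{5}$$
where $I\subset\{1,\dots,N\}$, $|I|\le J$, $i(l)\in\{1,\dots,d\}$, and $q$ is either $0$ or some $q_w$. Each $\ell\in\mathcal L$ has norm at most $A\sqrt{JN}/\theta+O(\alpha)\le\theta/4$. Set
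$$H(x)=\max_{\ell\in\mathcal L}\ell(x)\ge0.$$

For $\sigma\in\{1,\dots,d\}^N$, let $x^\sigma$ be the point with
$$u=1,\qquad\xi^\sigma_{l,i}=\frac{\theta}{\sqrt N}\Big(\mathbf 1_{\{\sigma_l=i\}}-\frac1d\Big),$$
and all other coordinates zero. Then
$$|\xi^\sigma|\le\theta,\qquad p_{l,i}(x^\sigma)=-A\big(\theta+\mathbf 1_{\{\sigma_l=i\}}\big),\qquad H(x^\sigma)\le A/\theta.\tag{6}$$
Put $\mathcal L_\sigma=\{\ell\in\mathcal L:\ell(x^\sigma)\le-A\}$. By (6), this set contains every functional (5) with $|I|=J$ and $q=0$.

**Lemma 3.1** For each $x$ with $|x|\le1+\theta$ there are $\ell_1,\dots,\ell_d\in\mathcal L$, depending only on $x$, such that

(i) $\ell_i(x)\ge H(x)-(1-2\theta)\alpha$ for every $i$;

(ii) for uniformly random $\sigma$, the probability that no $\ell_i$ belongs to $\mathcal L_\sigma$ is at most $\exp(-\theta^2N/2)$.

**Proof** Take $\ell$ as in (5) with $\ell(x)=H(x)$. There are three cases.

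Suppose first that $q=q_w$. Take all $\ell_i=\ell$. By (6), $\ell\in\mathcal L_\sigma$ whenever $\langle w,\xi^\sigma\rangle\le\theta^2$. This inner product is a sum of $N$ independent centered variables. The $l$-th ranges over an interval of length at most $2\theta|w_l|/\sqrt N$, where $w_l$ is the $l$-th row of $w$. Hoeffding's inequality [14] gives
$$\mathbb P\big(\langle w,\xi^\sigma\rangle>\theta^2\big)\le\exp\Big(-\frac{2\theta^4}{4\theta^2/N}\Big)=\exp(-\theta^2N/2).$$

If $q=0$ and $|I|=J$, then $\ell\in\mathcal L_\sigma$ for every $\sigma$. Again take all $\ell_i=\ell$.

Finally, suppose that $q=0$ and $|I|<J$. Maximality gives $q_w(x)\le0$ for all $w$. Since $u\le1+3\theta\le2$, it follows that $|\xi|\le4\theta^2$. At least $N/2$ rows lie outside $I$, so one of them satisfies $|\xi_l|\le8\theta^2/\sqrt N$. Put $\ell_i=\ell+p_{l,i}\in\mathcal L$. By (4),
$$p_{l,i}(x)\ge-A\big[(1/d+\theta)(1+3\theta)+8\theta\big]\ge-(1-2\theta)\alpha.$$
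This proves (i). By (6), $\ell_{\sigma_l}\in\mathcal L_\sigma$ for every $\sigma$. □

The choices in this proof can be made Borel in $x$: take $w=\xi/|\xi|$, or $w=0$ if $\xi=0$, and break the finitely many remaining ties in a fixed order.

**Proof of Theorem 3.1**

**Step 1** *The functions.* For $v\in\mathbb R^n$ put $s(x)=\theta\langle v,z\rangle/8$ and
$$f_{\sigma,v}(x)=\max\Big\{|x|-1,\ \ H(x)+\theta\alpha-s(x),\ \ \max_{\ell\in\mathcal L_\sigma}\ell(x)\Big\}.$$
Assume $1/2\le|v|\le2$. Then $f=f_{\sigma,v}$ is convex and $1$-Lipschitz.

Consider the point obtained from $x^\sigma$ by setting $z=\theta v/|v|$. Its squared norm is at most $(1-\theta)^2+2\theta^2\le(1-\theta/2)^2$, and $s\ge\theta^2/16$ there. Hence (6) gives, for small $\alpha$,
$$\min_Qf\le-A<-\kappa\alpha.\tag{7}$$
The norm bounds on $s$ and on the members of $\mathcal L$ give
$$f(x)=|x|-1\qquad\text{if }|x|>1+\theta.\tag{8}$$
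Since $\mathcal L_\sigma\subset\mathcal L$, we also have
$$f(x)=\max\{|x|-1,\ H(x)+\theta\alpha-s(x)\}\ge0\qquad\text{if }|s(x)|\le\theta\alpha.\tag{9}$$
For $F=f(\cdot)e$ we have $y^*\circ F=f$ for all $y^*\in\Lambda$. By (7) and Lemma 2.1, no point covered by (8) or (9) is a $\kappa\alpha e$-strictly efficient solution.

**Step 2** *Answers that do not depend on $\sigma$.* Choose linearly independent $y_1^*,\dots,y_d^*\in\Lambda\cap B^{st}$. Choose $h_1,\dots,h_{d-1}\in Y$ with $y_i^*(h_j)=\delta_{ij}$, and put $h_d=e-\sum_{j<d}h_j$. Then also $y_i^*(h_d)=\delta_{id}$.

Define a *reference run* of the method by the following answers to a query $x$.

* If $|x|>1+\theta$, return $(|x|-1)e$ and $T=\langle x/|x|,\cdot\rangle e$.
* If $|x|\le1+\theta$ and $|s(x)|>\theta\alpha$, abort the run.
* Otherwise return $e$ times the maximum in (9). If this maximum equals $|x|-1$, return $T=\langle x/|x|,\cdot\rangle e$. If not, return $T=\sum_i\ell_i(\cdot)h_i$, with $\ell_i$ from Lemma 3.1.

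All these operators take values in the span of $h_1,\dots,h_d$, which contains $e$.

For $1/2\le|v|\le2$, the values and the radial operators are correct for $F=f_{\sigma,v}(\cdot)e$. The last operator is correct whenever some $\ell_i$ lies in $\mathcal L_\sigma$. Indeed, in that case $\ell_i\le f$ on $X$, while
$$f(x)\le H(x)+2\theta\alpha\le\ell_i(x)+\alpha.$$
As $T^*y_i^*=\ell_i$, inequality (3) holds with $y_i^*$.

Let the oracle for $(\sigma,v)$ give the reference answer in the cases just verified. In all other cases let it return $F(x)$ and $\langle g,\cdot\rangle e$, where $g$ is the element of least norm in $\partial f(x)$.

**Step 3** *Averaging.* Let the method make at most $L=\frac14\exp(\theta^2N/2)$ calls. Choose $\sigma$ uniformly and $v$ Gaussian with mean zero and covariance $I_n/n$, independently of each other and of the seed.

The reference run does not depend on $\sigma$. By Lemma 3.1, with probability at least $3/4$ every list used in it meets $\mathcal L_\sigma$.

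The run depends on $v$ only through the products $\langle v,z\rangle$ at queries with $|x|\le1+\theta$. Orthonormalize these vectors $z$ in order. Given the past, each new coefficient of $v$ is a centered Gaussian of variance $1/n$. Thus the projection of $v$ onto their span has expected squared norm at most $L/n$. By Markov's inequality, the run aborts with probability at most $L/(n\theta^2\alpha^2)$.

Take $n$ so large that, with probability at least $3/4$, the run does not abort and $1/2\le|v|\le2$. Then with probability at least $1/2$ all these events occur. In that case the true run equals the reference run, and no query is a solution. Hence some fixed $(\sigma,v)$ with $1/2\le|v|\le2$ defeats the method with probability at least $1/2$. Finally, $L\ge\exp(c\alpha^{-2})$ for a suitable $c>0$ and small $\alpha$. □

## 4 Optimality of the threshold

We use the following condition on the oracle.

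**(H)** Functionals $y_1^*,\dots,y_k^*\in\Lambda$ are known in advance, and every returned operator has a certificate in their convex hull.

If $Y=\mathbb R^m$, $C$ is polyhedral and $e\in\operatorname{int}C$, then $\Lambda$ is a polytope, so (H) holds for every oracle. Write $f_j=y_j^*\circ F$ and $f=(f_1,\dots,f_k)$.

**Theorem 4.1** Let $\kappa>d\ge1$. There is a constant $c_1=c_1(d,k,\kappa)$ with the following property. For every $0<\alpha\le1/2$, some deterministic method reaches accuracy $\kappa\alpha$ within $\alpha^{-c_1}$ calls, for every admissible $F$ and every $\alpha$-oracle of width at most $d$ that satisfies (H).

The factor $d$ comes from the first of two lemmas.

**Lemma 4.1** For $d'>d$ there is $K=K(d,d')$ with the following property. Let $R$ be a linear space of random variables on a finite probability space with positive weights. Suppose that $\dim R\le d$ and that not all members of $R$ have mean zero. For $a,\eta>0$ put
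$$S=\{t\in R:0\le\mathbb Et\le a,\ \mathbb Et^-\le\eta\}.$$
Then the pointwise maximum over $S$ satisfies $\mathbb E\max_{t\in S}t\le d'a+K\eta$.

**Proof** The set $S$ is compact, because $\mathbb E|t|\le a+2\eta$ on it. Let $t_0\in S$ have the largest mean $a_0$. Then $0<a_0\le a$. Put
$$S'=\{t\in R:\mathbb Et=a_0,\ \mathbb Et^-\le2\eta\}.$$
For $t\in S$, the variable $t'=t+(1-\mathbb Et/a_0)t_0$ lies in $S'$, and $t\le t'+t_0^-$. Hence
$$\mathbb E\max_{t\in S}t\le\mathbb E\max_{t\in S'}t+\eta.$$
If $S'$ is a point, we are done. Otherwise $1\le\dim S'\le d-1$. Let $c$ be the centroid of $S'$, and put $D=S'-c$ and $\vartheta=(d-1)/(d'-1)<1$.

Norm the span of $D$ by taking $D\cap(-D)$ as unit ball. By Lemma 2.4, $D$ lies in the ball of radius $d-1$. So $S'$ contains a $(1-\vartheta)$-net $t_1,\dots,t_n$, with $n$ bounded in terms of $d$ and $d'$. Let $P$ be its convex hull. Then $D\subset(P-c)+(1-\vartheta)D$. Comparing support functions gives $\vartheta D\subset P-c$.

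For $t\in S'$, Lemma 2.4 now shows that $t''=c-(t-c)/(d'-1)$ lies in $P$. Therefore, pointwise,
$$t=d'c-(d'-1)t''\le d'c+(d'-1)\sum_{i=1}^nt_i^-.$$
The right side does not depend on $t$, and its mean is at most $d'a+2(d'-1)n\eta$. □

**Lemma 4.2** Let $V\subset X$ be a finite-dimensional subspace and $0<\gamma<1$. Each of the following can be computed from a number of values of $F$ that is polynomial in $\dim V$, $k$ and $1/\gamma$.

(a) Given $j$ and $\bar x\in V\cap Q$: an affine $1$-Lipschitz function $a\le f_j$ on $V\cap Q$ with $a(\bar x)\ge f_j(\bar x)-\gamma$.

(b) Given $c\in\Delta$: a point $\hat x\in V\cap Q$ and affine $1$-Lipschitz functions $a_j\le f_j$ on $V\cap Q$ such that $\sum_jc_ja_j\ge c\cdot f(\hat x)-\gamma$ on $V\cap Q$.

**Proof** Let $\Pi$ be the projection onto $Q$.

(a) Start with $g=0$. By Lemma 2.2, find $x_g$ that minimizes $f_j(x)-\langle g,x-\bar x\rangle$ over $V\cap Q$ to within $\gamma/2$. If the value found is at least $f_j(\bar x)-\gamma/2$, return $a(x)=f_j(\bar x)-\gamma+\langle g,x-\bar x\rangle$.

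Otherwise $\langle g-\bar g,x_g-\bar x\rangle>\gamma/2$, where $\bar g\in V\cap Q$ is a fixed subgradient of $f_j|_V$ at $\bar x$. Replace $g$ by $\Pi(g-\gamma(x_g-\bar x)/8)$ and repeat. Each update lowers $|g-\bar g|^2$ by at least $\gamma^2/16$, so there are at most $16/\gamma^2$ updates.

(b) Put $L=\lceil4/\gamma^2\rceil$ and $x_1=0$. At $x_l$, compute minorants $a^l=(a^l_j)_j$ by (a) with accuracy $\gamma/2$. Set $x_{l+1}=\Pi(x_l-L^{-1/2}\nabla(c\cdot a^l))$. Expanding $|x_{l+1}-x|^2$ and summing gives
$$\frac1L\sum_{l\le L}c\cdot a^l(x)\ge\frac1L\sum_{l\le L}c\cdot a^l(x_l)-L^{-1/2}\qquad(x\in V\cap Q).$$
Take for $a_j$ the average of the $a_j^l$, and for $\hat x$ an iterate with the least value of $c\cdot f$. □

**Proof of Theorem 4.1** The method keeps a weighted family of guesses of the efficient frontier. When a guess is refuted, it is split into all its possible corrections. This bookkeeping comes from online learning [9,10]. The main task is to refute a polynomial share of the weight without knowing the certificate.

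Subtracting $F(0)$, we may assume $|f_j|\le1$ on $Q$. Fix $d<d'<\kappa'<\kappa$. With $K$ from Lemma 4.1, choose $\tau,\eta\in(0,1)$ such that
$$d'/\kappa'+2K\eta\le(1-\tau)^2.\tag{10}$$
Put
$$\gamma=\alpha\min\{(\kappa-\kappa')/7,\ \eta/4,\ \tau/5\}.$$
Below, "polynomial" means bounded by a power of $1/\alpha$ whose exponent depends only on $d,k,\kappa$.

Triangulate $\Delta$ into polynomially many simplices of $\ell_1$-diameter at most $\gamma$. Let $\mathcal V$ be the vertex set, and let $\mu(\beta)=(\mu_c(\beta))_{c\in\mathcal V}$ be the barycentric coordinates of $\beta$. Fix a $\gamma$-net $\Theta$ of $\mu(\Delta)$ in the $\ell_1$-norm and a $\gamma$-net $Z$ of $[-1,1]^k$ in the maximum norm, both of polynomial size.

A *guess* is a family $\omega=(x_c,z_c)_{c\in\mathcal V}$ with $x_c\in Q$ and $z_c\in Z$. Initially we keep all guesses with every $x_c=0$, each with weight $|Z|^{-|\mathcal V|}$. We also keep a subspace $V$ containing all the points $x_c$. Initially $V=\{0\}$.

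For the analysis, let $x_c^*$ minimize $c\cdot f$ on $Q$. Call one initial guess with $\|z_c-f(x_c^*)\|_\infty\le\gamma$ for all $c$ the *true guess*. When it is split, one of its children will inherit this name.

A round consists of Steps 1–4. We analyze the rounds under the assumption that accuracy $\kappa\alpha$ has not been reached.

**Step 1** *A group of guesses that are too optimistic in every objective.* For each $c\in\mathcal V$, compute $\hat x_c$ and $a_{c,j}$ by Lemma 4.2(b), and query $\hat x_c$. Delete every guess that violates one of the inequalities
$$c\cdot z_c\le c\cdot f(\hat x_c)-\kappa\alpha+\gamma\qquad(c\in\mathcal V).\tag{11}$$

The true guess survives. Otherwise $c\cdot f(\hat x_c)<\min_Qc\cdot f+\kappa\alpha$ for some $c$. This strict inequality persists when $\sum_jc_jy_j^*$ is mixed with a small amount of a certificate from (H). The mixture lies in $\Lambda\cap B^{st}$, so $\hat x_c$ would be a solution by Lemma 2.1.

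Put $\hat f_j=\max\{-1,\max_ca_{c,j}\}$. On $V\cap Q$ this function is $1$-Lipschitz and satisfies $-1\le\hat f_j\le f_j\le1$. For a surviving guess put
$$x(\beta)=\sum_c\mu_c(\beta)x_c,\qquad z(\beta)=\sum_c\mu_c(\beta)z_c.$$
By (11) and Lemma 4.2(b),
$$c\cdot\big(\hat f(x(\beta))-z_c\big)\ge\kappa\alpha-2\gamma.$$
If $\mu_c(\beta)>0$, replacing the first factor $c$ by $\beta$ costs at most $2\gamma$. Averaging over $c$ gives
$$\beta\cdot\big(\hat f(x(\beta))-z(\beta)\big)\ge\kappa\alpha-4\gamma\qquad(\beta\in\Delta).$$
By Lemma 2.3, there is a $\beta$ at which *every* coordinate of $\hat f(x(\beta))-z(\beta)$ is at least $\kappa\alpha-4\gamma$.

Round $\mu(\beta)$ to $\mu\in\Theta$, and then round $\sum_c\mu_cz_c$ to $\zeta\in Z$. The point $x_\omega=\sum_c\mu_cx_c$ satisfies
$$\hat f_j(x_\omega)-\zeta_j\ge\kappa\alpha-7\gamma\ge\kappa'\alpha\qquad(j=1,\dots,k).$$
The *type* of $\omega$ consists of $\mu$, $\zeta$ and, for each $j$, one affine piece of $\hat f_j$ that is active at $x_\omega$. There are polynomially many types. Let $\mathcal G$ be the set of guesses of a type with the largest total weight.

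Put $r=f-\zeta$ and $\rho_j=\kappa'\alpha$. The guesses in $\mathcal G$ share their affine minorants, so
$$r_j\ge\rho_j\quad\text{on }\operatorname{conv}\{x_\omega:\omega\in\mathcal G\}\qquad(j=1,\dots,k).\tag{12}$$

**Step 2** *Raising the lower bounds.* We shrink $\mathcal G$ and increase $\rho$ while preserving (12). The symbols $\mathbb P$ and $\mathbb E$ refer to the normalized weights on the current $\mathcal G$.

Query $\bar x=\mathbb Ex_\omega$, and let $T$ be the operator returned. The space $T^*Y^*\subset X$ has dimension at most $d$. Let $\mathcal N$ be a $\gamma$-net of its unit ball, of size at most $n_1=(3/\gamma)^d$. For $g\in X$ write
$$t_g(x)=\alpha-\langle g,x-\bar x\rangle.$$
We also regard $t_g$ as the random variable $t_g(x_\omega)$.

For each $g\in\mathcal N$ with $\pi_g=\mathbb P(t_g<0)>0$, query the conditional mean $\bar x_g=\mathbb E(x_\omega\mid t_g<0)$. Test whether
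$$\pi_g\big(r_j(\bar x_g)-\rho_j\big)\le\eta\rho_j\qquad\text{for all such }g\text{ and all }j.\tag{13}$$
If (13) holds, go to Step 3.

Suppose it fails for $g$ and $j$. Lemma 4.2(a) at $\bar x_g$ gives an affine function $b\le r_j$ on $V\cap Q$ with
$$\mathbb E\big(b(x_\omega)-\rho_j\big)^+\ge\pi_g\big(b(\bar x_g)-\rho_j\big)>\eta\rho_j-\gamma>\eta\rho_j/2.$$
Hence there is $s\ge1+\eta/4$ with
$$\mathbb P\big(b(x_\omega)\ge s\rho_j\big)\ge\frac{\eta}{4s^2}.$$
Indeed, otherwise integrating the tail would give $\mathbb E(b(x_\omega)/\rho_j-1)^+\le\eta/4+\eta/4$. Restrict $\mathcal G$ to the event $b(x_\omega)\ge s\rho_j$, replace $\rho_j$ by $s\rho_j$, and repeat Step 2. Property (12) is preserved.

Since $\alpha\le\rho_j\le2$ throughout, the product of all the factors $s$ is at most $(2/\alpha)^k$. So there are $O(\log(2/\alpha))$ repetitions. Choose $\nu=\nu(\eta)$ such that $\eta/(4s^2)\ge s^{-\nu}$ for all $s\ge1+\eta/4$. Then the final $\mathcal G$ retains at least the fraction $(\alpha/2)^{k\nu}$ of its weight from Step 1.

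**Step 3** *Refutation without the certificate.* Let $\sum_j\lambda_jy_j^*$, with $\lambda\in\Delta$, be a certificate of the last operator $T$ returned at $\bar x$. Put
$$g^\circ=T^*\sum_j\lambda_jy_j^*,\qquad\Gamma=\lambda\cdot r(\bar x)\ge\lambda\cdot\rho\ge\kappa'\alpha.$$
The method does not know $\lambda$, $g^\circ$ or $\Gamma$. Inequality (3) reads
$$\lambda\cdot r(x)\ge\Gamma-t_{g^\circ}(x)\qquad(x\in X).\tag{14}$$
Choose $g\in\mathcal N$ with $|g-g^\circ|\le\gamma$. Then $|t_g-t_{g^\circ}|\le2\gamma$ on $Q$. By (14) and (13),
$$\begin{aligned}
\mathbb Et_{g^\circ}^-&\le-\pi_gt_g(\bar x_g)+2\gamma\le-\pi_gt_{g^\circ}(\bar x_g)+4\gamma\\
&\le\pi_g\,\lambda\cdot\big(r(\bar x_g)-\rho\big)+4\gamma\le\eta\,\lambda\cdot\rho+4\gamma\le2\eta\Gamma.
\end{aligned}\tag{15}$$
Terms containing $\pi_g$ are read as zero if $\pi_g=0$.

Consider the space of random variables
$$R=\big\{\omega\mapsto y^*\big(\alpha e-T(x_\omega-\bar x)\big):y^*\in Y^*\big\}.$$
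The bound on the width gives $\dim R\le d$. Also $t_{g^\circ}\in R$ and $\mathbb Et_{g^\circ}=\alpha$. The method can determine the set
$$S=\{t\in R:0\le\mathbb Et\le1/\kappa',\ \mathbb Et^-\le2\eta\},$$
and (15) shows that $t_{g^\circ}/\Gamma\in S$.

Call $\omega\in\mathcal G$ *refuted* if $\max_{t\in S}t(\omega)\le1-\tau$. This maximum is nonnegative, since $0\in S$. By Lemma 4.1 and (10), its mean is at most $(1-\tau)^2$. Markov's inequality shows that the refuted guesses carry at least the fraction $\tau$ of the weight of $\mathcal G$. Each of them satisfies
$$t_{g^\circ}(x_\omega)\le(1-\tau)\Gamma.\tag{16}$$

**Step 4** *Splitting.* Replace each refuted guess by one child for every $g'\in\mathcal N$. The child has the same vectors $z_c$ and the points
$$x_c'=\Pi(x_c-\gamma\mu_cg').$$
It receives $1/(2n_1)$ times the weight of its parent. All other surviving guesses are kept. Replace $V$ by $V+T^*Y^*$.

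Suppose that the true guess $\omega$ is refuted, and put $x^*=\sum_c\mu_cx_c^*$. Convexity and the choice of $\zeta$ give $r_j(x^*)\le2\gamma$ for all $j$. By (14) and (16),
$$\langle g^\circ,x_\omega-x^*\rangle=t_{g^\circ}(x^*)-t_{g^\circ}(x_\omega)\ge\tau\Gamma-2\gamma.$$
For the net point $g$ of Step 3 it follows that $\langle g,x_\omega-x^*\rangle\ge\tau\alpha-4\gamma\ge\gamma$. Declare the corresponding child to be the true guess. It satisfies
$$\sum_c|x_c'-x_c^*|^2\le\sum_c|x_c-x_c^*|^2-2\gamma\langle g,x_\omega-x^*\rangle+\gamma^2\le\sum_c|x_c-x_c^*|^2-\gamma^2.$$
This sum is initially at most $|\mathcal V|$. So the true guess is split at most $|\mathcal V|/\gamma^2$ times.

**Step 5** *Counting the calls.* By Steps 1–3, each round refutes at least a fraction $p$ of the surviving weight, where $1/p$ is polynomial. The total weight starts at $1$ and is multiplied by at most $1-p/2$ in each round. By Step 4, the true guess always has weight at least
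$$|Z|^{-|\mathcal V|}(2n_1)^{-|\mathcal V|/\gamma^2}.$$
Hence at most
$$\frac{2|\mathcal V|}{p}\big(\log|Z|+\gamma^{-2}\log(2n_1)\big)$$
rounds can be completed without reaching accuracy $\kappa\alpha$. The method stops when this number is exceeded or no guess is left. In both cases it has succeeded.

The number of rounds is polynomial, and $\dim V$ grows by at most $d$ in each round. By Lemma 4.2, every round uses polynomially many calls. □

**Corollary 4.1** Let $C$ be closed, and place no restriction on the width.

(a) Let $Y=\mathbb R^m$ and $e\in\operatorname{int}C$, and let $C$ be polyhedral. For fixed $\kappa$ and small $\alpha$, the worst-case number of calls needed to reach accuracy $\kappa\alpha$ is at least $\exp(c\alpha^{-2})$ if $\kappa<m$. It is polynomial in $1/\alpha$ if $\kappa>m$.

(b) The same holds for nonpolyhedral $C\subset\mathbb R^m$ with $e\in\operatorname{int}C$, if all answers must satisfy (1) with one fixed, sufficiently small neighborhood $U$.

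(c) If $\dim Y=\infty$, the exponential lower bound holds for every fixed $\kappa>0$.

**Proof** Parts (a) and (c) follow from Theorems 3.1 and 4.1.

For (b), the oracles of Theorem 3.1 use only $m$ fixed certificates. By the proof of Lemma 2.1, every sufficiently small $U$ serves for all their answers.

Conversely, fix $U$, which we may shrink to be open and convex. By (2), every answer has a certificate in the compact set $\{y^*\in\Lambda:\inf_By^*\ge\sup_Uy^*\}$. The members of this set are positive on $C\setminus\{0\}$, so it lies in the relative interior of $\Lambda$. It is therefore contained in a polytope inside $\Lambda$, and (H) holds. □

**Remark 4.1** Suppose the oracle also reveals its certificate $y^*$ from (H). Then $T$ can be replaced by $\langle T^*y^*,\cdot\rangle e$, which has the same certificate and width one. By Theorem 4.1, every fixed $\kappa>1$ is then reached with polynomially many calls. In the setting of Corollary 4.1(a), with $1<\kappa<m$, revealing the certificate therefore lowers the number of calls from at least exponential to polynomial.
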